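# Algorithmic Collusion Without Threats in Markets with Many Sellers

Claude

*Autonomous unpublished manuscript*

## Abstract

Pricing algorithms can keep prices high in equilibrium even when none of them is built to retaliate. Arunachaleswaran et al. (2025) showed this for a Bertrand duopoly in which one seller has no swap regret and the other ignores its rival. We determine what happens with $N$ sellers, each of which has no swap regret or is non-responsive. If the non-responsive sellers use fixed price distributions, the highest equilibrium price is exactly $N/e^{N-1}$ times the monopoly price, and it is attained with every no-swap-regret algorithm. If they may follow time-varying schedules, the highest price is $\exp\!\big(-(1+o(1))\frac{N}{e\ln N}\big)$. Collusion without threats is thus possible with any number of sellers, but competition removes it at a nearly exponential rate. The two rates differ because schedules let a no-swap-regret algorithm punish a deviator without incurring regret.

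## 1 Introduction

Sellers increasingly leave their prices to software, and regulators must decide which pricing algorithms to permit. The standard economic view identifies collusion with a scheme of rewards and punishments (Harrington, 2018; Calvano et al., 2020). This view suggests permitting algorithms that appear unable to punish. One such class consists of *non-responsive* algorithms, which never look at their rivals. Another consists of *no-swap-regret* algorithms, which have been proposed as a standard of competitive conduct (Chassang and Ortner, 2023; Hartline et al., 2024).

Arunachaleswaran et al. (2025) showed that permitting both classes is unsafe. In a Bertrand duopoly, a no-swap-regret learner and a seller with a fixed price distribution can form an equilibrium whose price is a constant fraction of the monopoly price. Their numerical evidence puts the fraction at $2/e$.

However, that equilibrium has only one non-responsive seller, which acts as a Stackelberg leader. A larger market has several, and they can undercut one another. None of them can retaliate, so one might expect a third seller to restore the competitive price. To our knowledge, it was not known whether any positive price can be sustained with three sellers, or whether the sustainable price tends to zero as the market grows.

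In this work, we answer both questions with matching upper and lower bounds. Let $\Pi(N)$ be the highest equilibrium price when each of $N$ sellers is non-responsive or has no swap regret, in the limit of fine price grids and long horizons (Section 2). Let $\Pi^{\mathrm{st}}(N)$ be the same quantity when the non-responsive sellers are *static*, meaning that each uses one distribution throughout. We prove (Section 3) that

$$
\Pi^{\mathrm{st}}(N)=\frac{N}{e^{N-1}}\quad\text{for every }N\ge2,
\qquad\qquad
\Pi(N)=\exp\!\Big(-(1+o(1))\frac{N}{e\ln N}\Big).
$$

For example, three sellers can sustain about 41% of the monopoly price, and four can sustain about 20%.

Our starting point is an idea of Collina, Arunachaleswaran and Jagadeesan (2025). They test an $N$-seller equilibrium with a deviation by a low-profit seller, and then apply an equal-revenue bound: if no fixed price earns more than $c$ against the deviator's rivals, then their lowest price averages at most about $c(1+\ln(1/c))$. In their setting, this limits the price *after* a defection. Non-responsive sellers behave identically with and without a deviation, so here the same reasoning limits the price *in equilibrium*. The main new task is to find how much of $c$ a deviator can collect while a learner undercuts it. The fraction is $1/e$ in a static market, and about $1/(e\ln N)$ in the schedules that sustain the highest prices.

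We also consider two variants (Section 4). Schedules that must work with every no-swap-regret learner cannot guarantee more than $N/e^{N-1}$. If swap regret is weakened to external regret, a price of $2/e$ is sustainable with any number of sellers.

### 1.1 Related work

**Collusion and its regulation.** The closest work is Arunachaleswaran et al. (2025), whose strategy classes we adopt and whose equilibrium corresponds to $N=2$. We keep their term "collusion without threats." Hartline (2026) argues that their outcome is better described as one seller behaving non-competitively, and our results do not depend on the label. Collina et al. (2025) study $N$-seller equilibria that are supported by explicit threats. They do not ask which prices can be sustained when such threats are excluded.

**No-regret dynamics in pricing games.** Nadav and Piliouras (2010) found coarse correlated equilibria with high prices. Feldman et al. (2016) showed, in the equivalent auction model, that the highest such price is $N/e^{N-1}$, and the equal-revenue bound already appears in their analysis. Our static bound has the same value, but it concerns a different object. Our sellers randomize independently, $N-1$ of them have linear regret, and deviations to arbitrary algorithms are allowed. Maiti et al. (2026) showed that two no-swap-regret sellers force competitive prices. Ipsen and Skoulakis (2026) study the corresponding revenue guarantees in first-price auctions.

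**Strategizing against learners.** Deng et al. (2019) showed that a no-swap-regret learner holds a single opponent to its Stackelberg value, and Lemma A.3 follows their argument. Xu and Ligett (2018) study commitment to mixed bids in first-price auctions. D'Andrea (2022) and Collina et al. (2026) consider an optimizer facing several learners, whereas we have several optimizers facing one learner. Our construction pools rounds in the way Bergemann et al. (2015) pool consumers into market segments. It implements the pooling online by approachability (Blackwell, 1956), a method for designing learners that is developed in Arunachaleswaran et al. (2024).

## 2 Model

### 2.1 Repeated pricing game

There are $N=n+1\ge2$ sellers, numbered $0,\dots,n$, with zero costs. The price grid is $\{0,1/K,\dots,1\}$. In each round $t\in[T]$, seller $i$ selects a distribution $P_{i,t}$ on the grid, and prices are drawn independently. The lowest price makes one sale at that price, with ties broken uniformly. We write $u_i$ for seller $i$'s expected payoff in a round and $U_i$ for its average over the $T$ rounds.

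### 2.2 Strategies and equilibrium

**Strategies.** As in Arunachaleswaran et al. (2025) and Collina et al. (2025), a strategy maps the history of all sellers' distributions to the next distribution. It is *non-responsive* if its output depends only on $t$, and *static* if its output is constant.

A strategy for seller $i$ is an *$\varepsilon$-learner* if, against every sequence of rival distributions and for every map $\phi$ from the grid to itself,

$$
\frac1T\sum_{t=1}^T\sum_q P_{i,t}(q)\big[u_i(\phi(q),P_{-i,t})-u_i(q,P_{-i,t})\big]\le\varepsilon .
$$

It has *external regret* at most $\varepsilon$ if this holds for all constant maps $\phi$. The algorithm of Blum and Mansour (2007) is an $O(\sqrt{K\log K/T})$-learner.

**Equilibrium concept.** A profile is an *$\varepsilon$-equilibrium* if no seller can raise $U_i$ by more than $\varepsilon$ by switching to any other strategy, responsive or not. It is an *$\varepsilon$-threat-free equilibrium* if, in addition, $K\ge1/\varepsilon$ and each seller is non-responsive or an $\varepsilon$-learner.

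### 2.3 Market price

The market price is the expected winning price averaged over rounds, so $\mathrm{Price}=\sum_iU_i$. The monopoly price is $1$, and the competitive price is $0$ in the fine-grid limit. Define

$$
\Pi(N)=\lim_{\varepsilon\downarrow0}\ \sup\{\mathrm{Price}:\ \varepsilon\text{-threat-free equilibria with }N\text{ sellers and any }K,T\}.
$$

The supremum is monotone in $\varepsilon$, so the limit exists. Define $\Pi^{\mathrm{st}}(N)\le\Pi(N)$ by replacing "non-responsive" with "static."

## 3 Main Results: Prices sustainable without threats

We first reduce to markets with exactly one learner (Section 3.1) and solve the static case (Section 3.2). We then bound the price for arbitrary schedules (Section 3.3) and match that bound (Section 3.4).

### 3.1 Warmup

High prices require both kinds of seller. The following is a version of the known result for two learners (Maiti et al., 2026). Appendix B.1 gives a short proof that is uniform in $K$.

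**Proposition 3.1.** *If an $\varepsilon$-threat-free equilibrium contains two $\varepsilon$-learners, or consists only of non-responsive sellers, then $\mathrm{Price}\le(12\varepsilon)^{1/3}$.*

For upper bounds we may therefore assume that seller $0$ is a learner and sellers $1,\dots,n$ are non-responsive.

### 3.2 The exact price with static sellers

**Theorem 3.2.** *For every $N\ge2$, we have $\Pi^{\mathrm{st}}(N)=N/e^{N-1}$.*

*Moreover, for every $\xi>0$ there is an $\varepsilon>0$ such that, for all large $K$, some distribution $P$ has the following property. Any $\varepsilon$-learner, together with $N-1$ sellers who always play $P$, forms a $\xi$-equilibrium in which each seller earns within $\xi$ of $e^{-(N-1)}$.*

The learner in this equilibrium can be an off-the-shelf algorithm that knows nothing about its rivals.

**Proof ideas.** Let $c=e^{-n}$. Each static seller prices above $x\ge c$ with probability about $(c/x)^{1/n}$. Their minimum then has the equal-revenue distribution, and a slight tilt sends the learner to the top of the price range. If one static seller is removed, the best fixed price against the remaining ones earns $ec$. A deviator can collect a $1/e$ fraction of this, which is exactly its equilibrium profit.

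Conversely, equilibrium forces each static seller to price above the learner with probability $1/e$. The learner therefore earns at most $e^{-n}$. The proof is in Appendix B.3.

### 3.3 Upper bound: low prices in large markets

**Theorem 3.3.** *For every $N=n+1\ge4$,*

$$
\Pi(N)\le\frac{n}{\ln n}\exp\!\Big(-\frac{n}{e\ln n}\Big).
$$

**Proof ideas.** Fix a non-responsive seller $j$, and consider the market formed by the other non-responsive sellers. Let $c_j$ be the average payoff of the best fixed price in that market. Let $m_j\ge c_j$ be the average payoff from choosing the best price separately in each round. Appendix A gives the exact definitions. The key step bounds what $j$ can secure by deviating.

**Lemma 3.4.** *Consider an $\varepsilon$-equilibrium with $K\ge1/\varepsilon$ in which seller $0$ has external regret at most $\varepsilon$ and the other sellers are non-responsive. For every $j\ge1$ and $\theta\in(0,1)$,*

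$$
U_j\ \ge\ m_j\Big(\frac{\theta c_j}{m_j}\Big)^{1/(1-\theta)}-\frac{5\varepsilon}{1-\theta}.
$$

The equal-revenue bound limits both $m_j$ and the market price to about $c_j(1+\ln(1/c_j))$. Some non-responsive seller earns at most a $1/n$ share of the market price. Applying the lemma to that seller with $\theta=1/\ln n$ forces $c_j$ to be very small. The proofs are in Appendices B.2 and B.4.

### 3.4 Optimal construction with time-varying schedules

Both the logarithm and the constant $e$ in the exponent of Theorem 3.3 are necessary.

**Theorem 3.5.** *As $N\to\infty$,*

$$
\Pi(N)\ge\exp\!\Big(-(1+o(1))\frac{N}{e\ln N}\Big).
$$

*The bound is attained by one learner and $N-1$ sellers who share a periodic schedule. For fixed $N$ and any fixed, sufficiently large power of two $K$, the regret and the equilibrium error are both $O(T^{-1/2})$.*

**Proof ideas.** In each round, the revenue curve facing the learner has three parts: a series of geometrically rising peaks, a long equal-revenue plateau, and a final highest peak. In equilibrium the learner prices at the final peak, and the other sellers profit from the whole plateau.

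The peaks move from round to round, so they almost disappear when rounds are averaged. After a deviation, the learner posts a low price in many rounds. That price earns a lot in the few of them where it sits at a peak, and this is enough to leave the learner with no swap regret.

The deviator can take some profit at each peak, but the learner uses whichever peak gives the deviator least. If the deviator prices beyond the rising peaks with probability $d$, it collects only about $d\ln(1/d)/\ln N\le1/(e\ln N)$ times the height of the plateau. The proof is in Appendix B.5.

**Implications.** Theorems 3.3 and 3.5 give $\ln\Pi(N)\sim-N/(e\ln N)$. Schedules therefore raise the sustainable price by a factor of $e^{(1-o(1))N}$ over static play. The learner in Theorem 3.5 also detects and punishes deviations. In a market with many sellers, a swap-regret guarantee limits the effect of threats but does not rule them out.

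## 4 Extensions

### 4.1 Schedules that do not depend on the learner

The gain from schedules requires a suitably chosen learner.

**Proposition 4.1.** *For every $N\ge2$ and $\xi>0$ there is an $\varepsilon>0$ with the following property. Let $K\ge1/\varepsilon$, let $T$ be sufficiently large, and fix any $N-1$ non-responsive strategies. Then there is an $\varepsilon$-learner with which they either fail to form an $\varepsilon$-equilibrium or have $\mathrm{Price}\le N/e^{N-1}+\xi$.*

### 4.2 External regret

If external regret is the standard, adding sellers need not lower the price.

**Proposition 4.2.** *For every $N\ge2$ and $\varepsilon>0$ there is an $\varepsilon$-equilibrium with $K\ge1/\varepsilon$ and $\mathrm{Price}\ge2/e-\varepsilon$ in which two sellers have external regret at most $\varepsilon$ and the others are static.*

Both propositions are proved in Appendix C.

## 5 Discussion

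Restricting sellers to non-responsive and no-swap-regret algorithms leaves substantial markups in markets with three or four sellers. In large markets it is very effective, even when the algorithms are designed jointly. This conclusion depends on swap regret, since it fails for external regret.

**Limitations.** We assume identical goods, equal costs, unit demand and observable price distributions. The equilibrium error in Theorem 3.2 vanishes as both $K$ and $T$ grow, and we do not claim that it vanishes on a fixed grid. For schedules, we determine $\ln\Pi(N)$ to first order. The exact value of $\Pi(N)$ for a given $N\ge3$ remains open.

## A Preliminaries

**The equal-revenue bound.** For $s\ge0$, let $\Psi(s)=\int_0^1\min(1,s/r)\,dr$. This function is continuous, concave and nondecreasing. It satisfies $\Psi(0)=0$ and $\Psi(s)=s(1+\ln(1/s))$ on $(0,1]$. For a random variable $X\in[0,1]$, integrating the tail gives

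$$
x\Pr[X>x]\le c\ \text{ for all }x\quad\Longrightarrow\quad \mathbb E X\le\Psi(c).\tag{1}
$$

This is the bound used by Feldman et al. (2016) and Collina et al. (2025).

**Removing ties.** Let $\kappa=1/(K+1)$. Give a seller who posts $p$ the *position* $(Kp+Z)\kappa$, where $Z$ is an independent uniform variable on $(0,1)$. Awarding the sale to the lowest position reproduces uniform tie-breaking. A position is within $\kappa$ of its price. Paying the winner its position, instead of its price, therefore changes each payoff by at most $\kappa$.

For $x\in[\kappa,1]$, let $x^-$ be the highest grid price whose positions all lie below $x$. For $x<\kappa$, let $x^-=0$. Then $x^-\ge x-2\kappa$. If the rivals' lowest position exceeds $x$ with probability $Q$, then

$$
\text{posting }x^-\text{ earns at least }xQ-2\kappa.\tag{2}
$$

**Benchmarks.** Let $R_{i,t}(x)$ be the probability that seller $i$'s position in round $t$ exceeds $x$. It is continuous in $x$. For $j\ge1$ and $x\in[0,1]$, define

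$$
\pi_{j,t}(x)=x\prod_{i\notin\{0,j\}}R_{i,t}(x),\qquad m_{j,t}=\max_x\pi_{j,t}(x),
$$

$$
m_j=\frac1T\sum_t m_{j,t},\qquad c_j=\max_x\frac1T\sum_t\pi_{j,t}(x).
$$

Then $0<c_j\le m_j\le1$.

**Lemma A.1.** *Fix a round $t$, and let $g=\max_pu_0(p,P_{-0,t})-u_0$ be seller $0$'s gap from a best response. Let $x$ be seller $0$'s random position and let $z=x\prod_{i\ge1}R_{i,t}(x)$. Put $\ell_j=\ln(1/R_{j,t}(x))$ if $z>0$, and $\ell_j=0$ otherwise. Then for every $j\ge1$,*

$$
u_j\le\mathbb E[z\ell_j]+\Psi(g+3\kappa)+\kappa,\qquad ze^{\ell_j}\le m_{j,t},\qquad z\le e^{-(\ell_1+\dots+\ell_n)}.
$$

*Proof.* The last two inequalities follow from the definitions. For the first, let $c=\max_y y\prod_{i\ge1}R_{i,t}(y)$. By (2), $c\le u_0+g+2\kappa\le\mathbb Ez+g+3\kappa$.

We have $\pi_{j,t}\le1$ and $\pi_{j,t}R_{j,t}\le c$. Given $x$, seller $j$'s payoff when it is paid its position is therefore

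$$
\int_0^x\pi_{j,t}\,(-dR_{j,t})\le\int_{R_{j,t}(x)}^1\min(1,c/r)\,dr\le z\ell_j+\Psi(c-z).
$$

The last step uses $\min(1,c/r)\le z/r+\min(1,(c-z)/r)$. Take expectations and apply Jensen's inequality. ∎

**Lemma A.2.** *Fix $N$, and consider a sequence of $\varepsilon$-equilibria with $\varepsilon\to0$ and $K\to\infty$ in which sellers $1,\dots,n$ are non-responsive. If $U_j\ge m_j/e-o(1)$ for all $j\ge1$, then $\limsup\mathrm{Price}\le Ne^{-n}$.*

*Proof.* Seller $0$ could best-respond in every round without affecting its rivals, so its average gap $g$ is at most $\varepsilon$. Let $\mathbb E$ also average over a uniformly random round. Lemma A.1 and the concavity of $\Psi$ give

$$
\mathbb E[ze^{\ell_j-1}]-o(1)\le m_j/e-o(1)\le U_j\le\mathbb E[z\ell_j]+o(1).
$$

Let $\ell=\frac1n\sum_j\ell_j$. By convexity, $\mathbb E[z(e^{\ell-1}-\ell)]\le o(1)$.

Fix $\xi\in(0,1)$. The function $e^{\ell-1}-\ell$ is nonnegative, and it is bounded away from zero on $[0,1-\xi]$. Hence $\mathbb E[z\mathbf 1\{\ell<1-\xi\}]\to0$. Since $z\le e^{-n\ell}$ and $(1+s)e^{-s}$ is decreasing for $s\ge0$,

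$$
\mathrm{Price}\le\mathbb E[z(1+n\ell)]+o(1)\le\big(1+n(1-\xi)\big)e^{-n(1-\xi)}+o(1).
$$

Let $\xi\to0$. ∎

**Lemma A.3.** *Suppose seller $0$ is an $\varepsilon$-learner and all sellers other than $0$ and $j$ are static. Then every strategy of seller $j$ earns at most $m_j/e+\Psi(\varepsilon+3\kappa)+\kappa$.*

*Proof.* For each price $q$ with $w_q=\frac1T\sum_tP_{0,t}(q)>0$, let $Y_q=\frac1{Tw_q}\sum_tP_{0,t}(q)P_{j,t}$. Consider the one-round profile in which seller $0$ posts $q$, seller $j$ plays $Y_q$, and the others play their fixed distributions. Let $g_q$ be seller $0$'s gap in this profile.

By linearity, $U_j$ is the $w$-weighted average of seller $j$'s payoffs in these profiles. The swap-regret guarantee gives $\sum_qw_qg_q\le\varepsilon$. Apply Lemma A.1 to each profile, note that $z\ell_j\le m_j\ell_je^{-\ell_j}\le m_j/e$, and use the concavity of $\Psi$. ∎

## B Omitted proofs from Section 3

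### B.1 Proof of Proposition 3.1

In both cases, there are two sellers who gain at most $\varepsilon$ from any swap $\phi$ applied to the equilibrium play. When all sellers are non-responsive, this holds because applying $\phi$ is a deviation to which nobody reacts.

Let $W$ be the winning price in a uniformly random round, and let $Q(x)=\Pr[W\ge x]$. Fix $x\in(0,1]$ and let $p$ be the least grid price with $p\ge x$. The two sellers together earn at most $\mathbb E[W\mathbf 1\{W\ge x\}]=xQ(x)+\int_x^1Q$ from prices that are at least $p$. One of them earns at most half of this.

If that seller swaps all such prices to $p-1/K$, it earns at least $xQ(x)-1/K$ from them. Since $1/K\le\varepsilon$, we obtain

$$
xQ(x)\le\int_x^1Q+4\varepsilon .
$$

Multiplying by $x$ and integrating gives $\int_0^1 x^2Q\le\frac12\int_0^1 x^2Q+2\varepsilon$. Thus $(\mathbb EW)^3\le\mathbb E[W^3]=3\int_0^1 x^2Q\le12\varepsilon$. ∎

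### B.2 Proof of Lemma 3.4

Let $\lambda=\theta/(1-\theta)$, so that $1+\lambda=1/(1-\theta)$. We first construct a deviation that ties seller $j$'s payoff to the learner's.

**Lemma B.1.** *Suppose sellers $1,\dots,n$ are non-responsive, and let $\beta\in(0,1]$. Seller $j$ has a non-responsive deviation with the following properties in every round $t$.*

1. *Whatever seller $0$ plays, $u_j\ge\lambda(u_0-\beta m_{j,t})-(2+\lambda)\kappa$.*
2. *For every $x\in[0,1]$, the price $(\min(x,1-\kappa))^-$ earns seller $0$ at least $\beta^\theta\pi_{j,t}(x)-3\kappa$.*

*Proof.* Write $\pi=\pi_{j,t}$, $y=\beta m_{j,t}$ and $M(x)=\max_{[0,x]}\pi$. Let

$$
R(x)=\min\{1,(y/M(x))^\theta\},\qquad R(0)=1.
$$

Draw $Y\in[0,1]\cup\{\infty\}$ with $\Pr[Y>x]=R(x)$, so that $\Pr[Y=\infty]=\beta^\theta$. Seller $j$ posts $Y^-$ if $Y$ is finite, and posts $1$ otherwise.

The price in property 2 is at least $x-3\kappa$. It wins whenever $Y=\infty$ and the positions of the remaining sellers exceed $x$. This proves property 2.

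For property 1, condition on seller $0$'s position $x$, and let $D(x)=\int_0^x\pi\,(-dR)$. By (2), seller $j$ earns at least $D(x)-2\kappa$. Seller $0$ earns at most $\pi(x)R(x)+\kappa$, because it can win at a positive price only if $Y>x$.

The measure $-dR$ is supported where $M$ increases, and $\pi=M$ there. If $M(x)\ge y$, substituting $s=M$ gives

$$
D(x)=\int_y^{M(x)}\theta y^\theta s^{-\theta}\,ds=\lambda\big(M(x)R(x)-y\big)\ge\lambda\big(\pi(x)R(x)-y\big).
$$

If $M(x)<y$, then $D(x)=0$ and the right-hand side is negative, so the inequality still holds. Averaging over $x$ proves property 1. ∎

Now let seller $j$ use this deviation. By property 2 and the external regret bound, seller $0$ earns at least $\beta^\theta c_j-3\kappa-\varepsilon$ on average. By property 1 and $\kappa\le\varepsilon$, seller $j$ then earns at least

$$
\lambda(\beta^\theta c_j-\beta m_j)-(5\lambda+2)\varepsilon .
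$$

Choose $\beta=(\theta c_j/m_j)^{1+\lambda}\le1$. Then $\beta^\theta c_j=\beta m_j/\theta$, so the first term equals $\beta m_j$. The equilibrium condition gives $U_j\ge\beta m_j-(5\lambda+3)\varepsilon$, which implies Lemma 3.4. ∎

### B.3 Proof of Theorem 3.2

**Upper bound.** By Proposition 3.1, we may assume that seller $0$ is a learner and the others are static. Then $c_j=m_j$. Apply Lemma 3.4 with $\theta=1-\sqrt\varepsilon$. Since $\theta^{1/(1-\theta)}\to1/e$, we get $U_j\ge m_j/e-o(1)$ as $\varepsilon\to0$. Lemma A.2 gives $\Pi^{\mathrm{st}}(N)\le Ne^{-n}$.

**Construction.** Let $c=e^{-n}$, fix $\delta\in(0,1)$, and put $R(x)=\min\{1,(c/x)^{(1-\delta)/n}\}$, with $R(x)=1$ for $x\le0$. Define $P$ by $\Pr[\text{price}\ge p]=R(p)$ for every grid price $p$. Below, $o(1)$ refers to $K\to\infty$ and $\varepsilon\to0$ with $\delta$ fixed, uniformly over $\varepsilon$-learners.

**Payoffs.** The function $f(x)=xR(x)^n=\min\{x,c^{1-\delta}x^\delta\}$ is continuous and strictly increasing. Every price $p$ earns the learner at most $f(p)$, and the price $1-1/K$ earns $f(1)-o(1)$. The regret bound therefore gives $U_0=c^{1-\delta}+o(1)$. It also forces the learner's price in a uniformly random round to converge to $1$ in probability. Hence $\mathrm{Price}=\int_0^1R^n+o(1)$.

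As $\delta\to0$, these two limits tend to $c$ and $\Psi(c)=Nc$. The static sellers share $\mathrm{Price}-U_0$ equally, so each of their payoffs also tends to $c$.

**Deviations.** The learner faces static rivals, so it can gain at most $\varepsilon$.

A static seller's position exceeds $x$ with probability at most $R(x-\kappa)$. Since $xR(x)^{n-1}$ is increasing,

$$
m_j\le R(1)^{n-1}+o(1)=e^{-(n-1)(1-\delta)}+o(1).
$$

By Lemma A.3, any deviation by seller $j$ earns at most $e^{-1-(n-1)(1-\delta)}+o(1)$. This bound tends to $c$ as $\delta\to0$. Choosing $\delta$ small, and then $K$ large and $\varepsilon$ small, proves the second statement of the theorem. Since $\varepsilon$-learners exist for large $T$, it follows that $\Pi^{\mathrm{st}}(N)\ge Ne^{-n}$. ∎

### B.4 Proof of Theorem 3.3

Take a sequence of $\varepsilon$-threat-free equilibria with $\varepsilon\to0$ and $\mathrm{Price}\to\Pi(N)$. This limit is positive by Theorem 3.2. By Proposition 3.1, we may assume that seller $0$ is a learner and the others are non-responsive. In each equilibrium, choose $j\ge1$ with $U_j\le\mathrm{Price}/n$.

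Let $X$ be the lowest position among the sellers other than $0$ and $j$ in a uniformly random round, and let $A=\mathbb EX$. Then

$$
\mathrm{Price}\le A+\kappa,\qquad m_j\le A,\qquad A\le\Psi(c_j).
$$

The second inequality is Markov's inequality in each round, and the third is (1).

Pass to a subsequence on which $A$ and $c_j$ converge, and call the limits $A$ and $c$. Both are positive. The bound in Lemma 3.4 is decreasing in $m_j$, so for every $\theta\in(0,1)$,

$$
\frac An\ge A\Big(\frac{\theta c}{A}\Big)^{1/(1-\theta)}.
$$

Let $\Lambda=1+\ln(1/c)$. Rearranging gives $\Lambda\ge A/c\ge\theta n^{1-\theta}$. With $\theta=1/\ln n$, this reads $\Lambda\ge n/(e\ln n)\ge1$. Finally, $\Pi(N)\le\Psi(c)=\Lambda e^{1-\Lambda}$, and this expression is decreasing for $\Lambda\ge1$. ∎

### B.5 Proof of Theorem 3.5

Fix $\delta\in(0,1/2]$ and let $\gamma=1+\delta$. Throughout, $n$ is large, and asymptotic notation refers to $n\to\infty$ with $\delta$ fixed unless stated otherwise. Set

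$$
\eta=(\ln n)^{-6},\qquad k=\Big\lfloor\frac{(1-\delta)\ln n}{\ln\gamma}\Big\rfloor,\qquad h_i=\eta\gamma^i,\qquad L=\lceil\eta^{-2}\rceil,
$$

$$
\nu=\frac{\gamma}{(1-\delta)^2e\ln n},\qquad J=1+\Big\lceil\frac{\gamma\nu n}{\ln2}\Big\rceil .
$$

Let $B$ be the least power of two with $B\ge\gamma^{k+1}$. Then $h_k\ge1$, $h_{k+1}/B\le\eta$ and $B\le3n^{1-\delta}$.

#### Step 1: The schedule

Arrange the following items in increasing order of price.

- First come $L$ *blocks*. Each block has $k$ *stages*, and each stage has $B$ prices, called *slots*.
- Next comes the *plateau*, an interval $[p_0,2^Jp_0]$.
- Last comes a *final stage* of $B$ slots, the highest of which is $1$.

Consecutive slots differ by a factor of $B$, as do the ends of the plateau and their neighboring slots. Let $p_{\min}$ be the lowest slot, and let $K\ge4/(\delta p_{\min})$ be a power of two. All slots and both ends of the plateau then lie on the grid.

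The *band* of a slot $s$ is $(s/B,s]$, except that the band of $p_{\min}$ is $[0,p_{\min}]$. The band of the plateau is $(p_0/B,2^Jp_0]$. The bands partition $[0,1]$.

Let $a=p_{\min}/h_{k+1}$ and $\omega=(a\eta)^{-1/n}$. Neither depends on $K$. We have

$$
\ln(1/a)=J\ln2+(LkB+B)\ln B+\ln h_{k+1}=(1+o(1))\gamma\nu n,\tag{3}
$$

and hence $\omega=1+o(1)$.

A *type* is a tuple $\tau=(b,x_1,\dots,x_{k+1})\in[L]\times[B]^{k+1}$. For $i\le k$, it *marks* the $x_i$-th slot of stage $i$ in block $b$. It also marks the $x_{k+1}$-th slot of the final stage. Denote the marked slots by $s_1<\dots<s_{k+1}$.

Let $H_\tau$ equal $h_i$ at $s_i$, equal $1$ on the plateau, and equal $0$ elsewhere. On the grid, define

$$
S_\tau(0)=1,\qquad S_\tau(p)=a\max_{p'\ge p}\frac{H_\tau(p')}{p'}\ \ (p>0),\qquad \rho_\tau(p)=\frac{pS_\tau(p)}a .
$$

The function $S_\tau$ is nonincreasing and at most $1$, and its positive values are at least $a\eta$. An item above the band of $p$ contributes at most $h_{k+1}/B\le\eta$ to the maximum defining $\rho_\tau(p)$. Therefore:

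- $\rho_\tau\le h_i$ on the band of $s_i$, with equality at $s_i$;
- $\rho_\tau\le1$ on the band of the plateau, with equality on the plateau;
- $\rho_\tau\le\eta$ on every other band.

The rounds cycle through all types in a fixed order. In a round of type $\tau$, each seller $j\ge1$ draws its price with $\Pr[\text{price}\ge p]=S_\tau(p)^{1/n}$. The minimum of all $n$ prices is at least $p$ with probability $S_\tau(p)$. The minimum of any $n-1$ of them is at least $p$ with probability

$$
S_\tau(p)^{1-1/n}\in[S_\tau(p),\,\omega S_\tau(p)].\tag{4}
$$

#### Step 2: Equilibrium payoffs

On the equilibrium path, the learner posts a best response in every round. Prices up to $2^Jp_0$ earn it at most $ah_k$. The price $s_{k+1}-1/K$ earns at least $(1-\delta/4)ah_{k+1}>ah_k$. The learner therefore prices above the plateau.

The other sellers then together earn at least

$$
\sum_{p_0\le p<2^Jp_0}p\Big(\frac ap-\frac a{p+1/K}\Big)=a\sum_{i=Kp_0+1}^{2^JKp_0}\frac1i\ \ge\ a(J-1)\ln2\ \ge\ a\gamma\nu n .
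$$

By symmetry, each of them earns at least $V:=a\gamma\nu$ in every round.

#### Step 3: A punishment with no swap regret

**Lemma B.2.** *Let $n$ be sufficiently large. Suppose one seller $j\ge1$ plays an arbitrary distribution $Y_\tau$ in each type $\tau$, while the other non-responsive sellers follow the schedule. Then the learner has distributions $(\sigma_\tau)$ such that, on average over types, no swap improves its payoff and seller $j$ earns at most $V$.*

*Proof.* Measure payoffs in units of $a\omega$. For each type, put $r_0=1$, $r_i=\Pr[Y_\tau>s_i]$ for $1\le i\le k$, and $r_{k+1}=0$. Let

$$
C_i=\sum_{l=1}^ih_l(r_{l-1}-r_l).
$$

If the learner posts $q$, then by (4) the deviator earns at most $\mathbb E[\rho_\tau(Y_\tau)\mathbf 1\{Y_\tau\le q\}]$. This is at most

$$
\begin{cases}
\eta&\text{if }q\text{ is at most some slot of a block before that of }\tau,\\
C_i+\eta&\text{if }q\le s_i\text{ and }i\le k,\\
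C_{k+1}+\eta&\text{for every }q.
\end{cases}\tag{5}
$$

Let $f_\tau(p)$ be the learner's payoff from price $p$. By (4), and because $(1-\delta/4)/\omega\ge1-\delta$,

$$
f_\tau(p)\le\rho_\tau(p)\Pr[Y_\tau\ge p],\qquad f_\tau(s_i-1/K)\ge(1-\delta)h_ir_i .\tag{6}
$$

**Segments.** A *segment* is a nonnegative measure $\mu$ on types. The learner answers it with the lowest maximizer of $F_\mu=\sum_\tau\mu(\tau)f_\tau$. The *cost* of the segment is the deviator's resulting $\mu$-weighted payoff.

Suppose the uniform distribution on types is written as a sum of segments. In type $\tau$, let the learner choose a segment with probability proportional to $\mu(\tau)$ and post its answer. Each posted price is then a best response conditional on being posted, so no swap is profitable. It suffices to find such a decomposition with total cost at most $(1+o(1))\nu$, uniformly in $(Y_\tau)$ and $K$, because $a\omega(1+o(1))\nu\le V$ for large $n$.

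**Nodes.** A *node* $v$ of level $i\ge1$ is the uniform distribution on the types with given values of $b,x_1,\dots,x_i$. These types share the slot $s_i$. For $i\le k$, define the *slack* of $v$ by

$$
\Delta(v)=\mathbb E_v\big[(1-\delta)h_ir_i-r_k-2\eta\big].
$$

Let $p>s_i$. If $p$ is in the band of the plateau, (6) gives $F_v(p)\le\mathbb E_vr_k$. Otherwise, $p$ is in the band of a slot that is marked with probability at most $1/B$ under $v$, so $F_v(p)\le h_{k+1}/B+\eta\le2\eta$. Consequently,

$$
F_v(s_i-1/K)-F_v(p)\ge\Delta(v)\qquad\text{for all }p>s_i.\tag{7}
$$

Identify block $b$ with the uniform distribution on its types, and let $d_b=\mathbb E_br_k$. Every slot is marked with probability at most $1/B$ under this distribution. The same argument gives

$$
F_b(p)\le d_b+2\eta\qquad\text{for all }p.\tag{8}
$$

**Splitting a node.** We claim that every node $v$ of level $i$ can be split into segments of total cost at most

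$$
\mathbb E_v\big[C_i+\eta+3(k+1-i)(r_k+2\eta)\big].\tag{9}
$$

We use backward induction on $i$. If $i=k+1$, or if $\Delta(v)\ge0$, keep $v$ as a single segment. In the second case its answer is at most $s_i$, by (7). In both cases (5) gives the claim.

Otherwise $\Delta(v)<0$, and we split $v$ into its $B$ nodes of level $i+1$. Then

$$
\mathbb E_v[C_{i+1}-C_i]\le\gamma h_i\mathbb E_vr_i\le\frac{\gamma}{1-\delta}\mathbb E_v[r_k+2\eta]\le3\,\mathbb E_v[r_k+2\eta],
$$

which completes the induction.

In particular, a node of level $i$ can be split at cost at most $\mathbb E_vC_i+4k$ per unit mass. Since $C_1\le2\eta$, a whole block can be split at cost at most $3\eta+3k(d_b+2\eta)\le4k$ per unit mass.

**Grouping the blocks.** Each block has mass $1/L$. Split every block with $d_b<\sqrt\eta$ as above. Together these cost $O(k\sqrt\eta)=o(\nu)$.

Group the remaining blocks by the value of $\lfloor d_b/\eta\rfloor$. There are at most $1+1/\eta$ groups. Fix a group, let $b$ be its first block, and write $d=d_b\ge\sqrt\eta$. Let $\mu^*$ be the measure formed by the later blocks of the group, and let $w\le1$ be its mass. By (8),

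$$
F_{\mu^*}(p)\le w(d+3\eta)\qquad\text{for all }p.\tag{10}
$$

We will pool $\mu^*$ with nodes of block $b$.

**Choosing a level.** Let bars denote averages over block $b$. For $1\le i\le k$, put

$$
\Phi_i=\bar r_i+\frac{\bar C_i}{h_i},\qquad t_i=\frac{\bar C_i}{h_i\Phi_i}\in[0,1).
$$

Then $\Phi_1=1$, and for $i<k$,

$$
\Phi_{i+1}=\bar r_i+\frac{\bar C_i}{\gamma h_i}=\Phi_i\Big(1-\frac{\delta t_i}\gamma\Big).
$$

Let $i_0=O(\ln\ln n)$ be the least index with $h_{i_0}\ge8L$. The recursion gives

$$
d\le\Phi_k\le\exp\!\Big(-\frac\delta\gamma\sum_{i=i_0}^{k-1}t_i\Big).
$$

Hence some $i\in[i_0,k-1]$ has $t_i\le\gamma\ln(1/d)/(\delta(k-i_0))$. Fix this $i$.

Since $\delta\ge\ln\gamma$, we have $\delta(k-i_0)\ge(1-o(1))(1-\delta)\ln n$. Also $\ln(1/d)\le3\ln\ln n$, so $t_i=o(1)$. Therefore

$$
\bar C_i=\frac{t_i}{1-t_i}\,h_i\bar r_i\le(1+o(1))\frac{\gamma\ln(1/d)}{(1-\delta)\ln n}\,h_i\bar r_i .\tag{11}
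$$

Let $\bar\Delta$ be the average slack of the $B^i$ nodes of level $i$ in block $b$. Since $3\eta\le d\le\bar r_i$, we have $\bar\Delta\ge((1-\delta)h_i-2)\bar r_i$. Using $h_i\ge8L$, this gives

$$
\bar\Delta\ge(1-o(1))(1-\delta)h_i\bar r_i\qquad\text{and}\qquad\bar\Delta\ge2Ld.\tag{12}
$$

**Pooling.** Let $\alpha=w(d+3\eta)/\bar\Delta$. By (12), $\alpha\le1/L$, so we can remove mass $\alpha$ uniformly from block $b$. This gives each of its nodes of level $i$ a mass of $\alpha/B^i$.

To each such node $v$ with $\Delta(v)>0$, add the fraction $\Delta(v)/\sum_{v'}\max(\Delta(v'),0)$ of $\mu^*$, and make the result a segment. These fractions use up $\mu^*$.

The denominator is at least $B^i\bar\Delta$. By (10), the addition raises the segment's payoff at any price by at most $\alpha\Delta(v)/B^i$, and it lowers no payoff. By (7), the segment's answer is therefore at most $s_i$. By (5), the types from $\mu^*$ cost at most $\eta$ per unit mass, and those from $v$ cost at most $\mathbb E_vC_i+\eta$.

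Split the other nodes, and the unused part of block $b$, by (9). The whole group then costs at most $\alpha\bar C_i+w\eta+4k/L$. By (11), (12) and $\eta=o(d)$,

$$
\alpha\bar C_i\le(1+o(1))\,w\,\frac{\gamma\,d\ln(1/d)}{(1-\delta)^2\ln n}\le(1+o(1))\,w\nu .
$$

The masses $w$ sum to at most $1$ over all groups. The total cost is thus at most

$$
(1+o(1))\nu+\eta+(1+1/\eta)\frac{4k}L+O(k\sqrt\eta)=(1+o(1))\nu .
$$

All error terms are uniform in $(Y_\tau)$ and $K$. ∎

#### Step 4: The learner's algorithm

We use the following form of Blackwell's (1956) theorem. Let $G(\sigma,Y)$ be a vector-valued function on a product of two polytopes, affine in each argument. Suppose that for each $Y$ there is a $\sigma$ with $G(\sigma,Y)\le0$ in every coordinate. Then there is a rule that selects $\sigma$ from the past values of $Y$ such that, against every sequence, each coordinate of $G$ sums to at most $O(\sqrt m)$ over the first $m$ plays. The implied constant depends only on $G$.

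Treat one cycle of the schedule as one play, with $\sigma=(\sigma_\tau)$ and $Y=(Y_\tau)$. One coordinate of $G$ is the deviator's average payoff minus $V$. For each pair of prices $(q,p)$, another coordinate is the learner's average gain from swapping $q$ to $p$. Lemma B.2 verifies the hypothesis of the theorem.

The learner has three phases.

1. While all sellers have followed the schedule, it best-responds to the schedule.
2. If exactly one seller has left the schedule, it finishes the current cycle arbitrarily and then runs Blackwell's rule against that seller.
3. Once two different sellers have left the schedule, it runs the Blum–Mansour algorithm for the remaining rounds.

Fix $n$ and $K$, and let $T\to\infty$. Transitions and incomplete cycles take $O(1)$ rounds. Outside those rounds, any swap gains at most $0$ in phase 1 and $O(\sqrt T)$ in each of phases 2 and 3. The algorithm is therefore an $O(T^{-1/2})$-learner.

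The learner cannot gain by deviating, since it best-responds in every round to non-responsive rivals. A seller $j\ge1$ who deviates earns its equilibrium payoff until it first leaves the schedule. In the remaining $T'$ rounds it earns at most $VT'+O(\sqrt T)$. By Step 2, it would have earned at least $VT'$ by conforming.

The profile is thus an $O(T^{-1/2})$-equilibrium with $\mathrm{Price}\ge nV\ge a$. Since $K$ can be arbitrarily large, (3) gives

$$
\ln\Pi(N)\ge\ln a=-(1+o(1))\frac{(1+\delta)^2}{(1-\delta)^2}\cdot\frac{n}{e\ln n}.
$$

Letting $\delta\to0$ proves the theorem. ∎

## C Omitted proofs from Section 4

### C.1 Proof of Proposition 4.1

Let $\theta=1-\sqrt\varepsilon$ and $\beta=\theta^{1/(1-\theta)}$. Form a list of $N$ candidate sequences of rival play. The first is the given one. For each $j\ge1$, another is obtained by replacing seller $j$'s strategy with the deviation of Lemma B.1.

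The learner best-responds to the first candidate that is consistent with the history. If none remains, it runs the Blum–Mansour algorithm. Each wrong prediction eliminates a candidate, so its total swap regret is at most $N+O(\sqrt{TK\log K})$. It is therefore an $\varepsilon$-learner for large $T$. Assume also that $N/T\le\varepsilon$.

Suppose seller $j$ uses its listed deviation. The learner then best-responds in all but $N$ rounds. Applying property 2 of Lemma B.1 at the maximizer of $\pi_{j,t}$ in each round shows that the learner earns at least $\beta^\theta m_j-3\kappa-\varepsilon$. The calculation in Appendix B.2 thus applies with $c_j$ replaced by $m_j$.

If the profile is an $\varepsilon$-equilibrium, it follows that $U_j\ge m_j/e-o(1)$ for all $j\ge1$ as $\varepsilon\to0$. A sequence of counterexamples with $\varepsilon\to0$ would therefore contradict Lemma A.2. ∎

### C.2 Proof of Proposition 4.2

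**Equilibrium path.** We use a discretization of the coarse correlated equilibrium of Feldman et al. (2016). Let $K$ be large. For $i\in[K]$, obtain $p_i$ by rounding $\min\{1,K/(ei)\}$ down to the grid and subtracting $1/K$. Sellers $0$ and $1$ cycle through $p_1,\dots,p_K$ together, and all other sellers always post $1$.

Below, $o(1)$ refers to $T\to\infty$ followed by $K\to\infty$. The market price is $\Psi(1/e)-o(1)=2/e-o(1)$, and sellers $0$ and $1$ share it equally. At most a fraction $1/(ep)$ of the prices $p_i$ are at least $p$. Hence no fixed price earns more than $1/e$ on average over a cycle.

**Responses to deviations.** If a static seller is the first to deviate, sellers $0$ and $1$ are prescribed the price $0$ from then on. If either of these two ever departs from its prescribed price, the other switches permanently to the Blum–Mansour algorithm.

**Regret.** The external regret of sellers $0$ and $1$ is at most the sum of their regrets over the three phases. The first phase and the Blum–Mansour phase each contribute $o(1)$. The phase with price $0$ contributes nothing, because every price earns $0$ against a rival who posts $0$.

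**Incentives.** A static seller gains at most $1/T$ by deviating. If seller $0$ or $1$ deviates, it subsequently faces a no-swap-regret learner and static sellers. By Lemma A.3 and $m_j\le1$, it earns at most $T'/e+o(1)\cdot T$ in the remaining $T'$ rounds. Conforming would earn at least $T'/e-o(1)\cdot T$. The profile is therefore an $o(1)$-equilibrium. ∎
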